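# Interactive Testing Against Independence: The Optimal Exponent Under Per-Round Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two nodes observe the components of a finite-alphabet memoryless source and exchange $q$ indices, each at its own positive rate, in order to test against independence. A single-letter formula for the optimal type II error exponent is established for every $q$ and every type I error level in $(0,1)$. It corrects the formula stated by Xiang and Kim, which it can strictly exceed already for two rounds. The optimal test bins its descriptions and spends the remaining rate on hashes that check whether the nodes have decoded the same codewords. The exponent is also characterized when the number of rounds is unrestricted and each direction has its own positive rate. For binary sources, a necessary and sufficient condition is given for the earlier formula to be exact.

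## I. INTRODUCTION

The study of statistical decisions based on compressed data goes back to Berger [1]. In the version considered here, node 1 observes $X^n$, node 2 observes $Y^n$, and the pairs $(X_i,Y_i)$ are i.i.d. according to one of the hypotheses

$$H_0: p(x,y),\qquad H_1: p(x)p(y).$$

The nodes communicate at limited rates. How fast can the type II error probability decay if the type I error probability may not exceed $\epsilon$?

Ahlswede and Csiszár [2] answered this question for one-way communication. For general hypotheses, Han [3] improved their scheme, and Shimokawa, Han, and Amari [4] introduced binning. Rahman and Wagner [5] later proved binning optimal for a class of problems.

Xiang and Kim [6], [7] allowed $q$ rounds with rates $R_1,\dots,R_q$ and stated a single-letter formula for the exponent as $\epsilon\to0$. The later converses known to us concern the *total* rate. Katz, Piantanida, and Debbah [8] proved a weak converse for two rounds. For more rounds, one follows from the divergence bound of Hadar, Liu, Polyanskiy, and Shayevitz [9] and the single-letterization of Liu, Cuff, and Verdú [10].

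This paper determines the exponent for every vector of positive rates and every $\epsilon\in(0,1)$. The answer differs from [7, Theorem 2]. The two agree after optimization over the split of a total rate, but for a given split the true exponent can be larger. The reason is that a description sent in one round can be checked with the rate of any later round.

The proofs build on several known ideas. The test adds equality checks by hashing to Kaspi's interactive version [11] of Wyner–Ziv coding [12]. The same code underlies interactive key generation [10], [13], whose connection with independence testing appears in [14]. The converse combines Kaspi's auxiliary random variables with the change of measure of Tyagi and Watanabe [15]. To make it uniform in $q$, we reveal both sources on a random set of coordinates, as Braverman, Rao, Weinstein, and Yehudayoff [16] did for direct product theorems. A related strong converse for two-party computation is given by Suruga [17].

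Section II states the problem and the earlier formula. Section III presents and proves the main theorem. Section IV removes the limit on the number of rounds, and Section V examines when the earlier formula is exact.

All alphabets are finite, the marginals $p(x)$ and $p(y)$ are positive, and logarithms are to base 2. Typicality is as in [18], whose covering, packing, Markov, and joint typicality lemmas we use.

## II. THE PROBLEM AND THE XIANG–KIM FORMULA

Let $(A_l,B_l)=(X,Y)$ for odd $l$ and $(A_l,B_l)=(Y,X)$ for even $l$. Thus $A_l$ is the source of the sender in round $l$, and $B_l$ is that of the receiver. A $q$-round test consists of

- encoders that produce indices $M_l=m_l(A_l^n,M^{l-1})\in\mathcal M_l$ for $l\in[1:q]$, and
- a tester, located at the receiver of the last index, that chooses a hypothesis from $(B_q^n,M^q)$.

For $\mathbf R=(R_1,\dots,R_q)$, let $\beta_n^*(\mathbf R,\epsilon)$ be the least type II error probability among tests with $|\mathcal M_l|\le2^{nR_l}$ and type I error probability at most $\epsilon$. Define

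$$\theta_q(\mathbf R,\epsilon)=\lim_{n\to\infty}-\frac1n\log\beta_n^*(\mathbf R,\epsilon).$$

The existence of this limit is part of the theorems below.

*Theorem 1 (Ahlswede and Csiszár [2]):* For $R_1>0$ and $\epsilon\in(0,1)$, the exponent $\theta_1(R_1,\epsilon)$ is the maximum of $I(U;Y)$ over $p(u|x)$ with $I(U;X)\le R_1$.

Call $U^q$ a *chain* if the joint pmf has the form $p(x,y)\prod_{l=1}^qp(u_l|u^{l-1},a_l)$. For a chain, put

$$c_l=I(U_l;A_l|U^{l-1}),\qquad g_l=I(U_l;B_l|U^{l-1}),\qquad b_l=c_l-g_l=I(U_l;A_l|B_l,U^{l-1}).$$

The Markov conditions $U_l\to(A_l,U^{l-1})\to B_l$ give

$$\sum_{l\le k}c_l=I(U^k;X,Y),\tag{1}$$

$$\sum_{l\le k}g_l=I(U^k;X)+I(U^k;Y)-I(U^k;X,Y)=I(X;Y)-I(X;Y|U^k),\tag{2}$$

$$b_l=h_{l-1}-h_l,\quad\text{where } h_k=H(X|Y,U^k)+H(Y|X,U^k).\tag{3}$$

*Lemma 1:* The vectors $(b_l,g_l)_{l\le q}$ of chains form a compact convex set that contains $0$. Each vector is attained with $|\mathcal U_l|\le|\mathcal A_l|+2q$.

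*Proof:* Constant auxiliaries give $0$, and an independent time-sharing variable placed in $U_1$ gives convexity.

For the cardinality bound, take $l=1,\dots,q$ in turn and fix $u^{l-1}$. Keep the laws $p(x,y,u_{l+1}^q|u^l)$ and change only the weights $p(u_l|u^{l-1})$. We preserve $p(a_l|u^{l-1})$ and the contributions of $u^{l-1}$ to $h_k$ and $I(X;Y|U^k)$ for $k\ge l$. These are at most $|\mathcal A_l|+2q$ linear equations, so they have a nonnegative solution with at most that many nonzero weights. The law of $B_l$ given $(A_l,U^l)$ does not depend on $U_l$, so the result is again a chain for $p(x,y)$. By (2) and (3) it has the same vector. Reusing labels for different $u^{l-1}$ gives the bound, and compactness follows by continuity. ∎

In particular, a chain can be *scaled*: its vector can be multiplied by any $\lambda\in[0,1]$.

Theorem 2 of [7] asserts that $\lim_{\epsilon\to0}\theta_q(\mathbf R,\epsilon)$ equals

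$$\phi_q(\mathbf R)=\max\Big\{\sum_{l=1}^qg_l:\ c_l\le R_l\text{ for all }l\Big\}.\tag{4}$$

Here we read the subscript in the objective of that theorem as in [7, Remark 2]. We omit its cardinality bounds, which can only lower the value.

*Example 1:* Let $X\sim\mathrm{Bern}(1/2)$. Let $Y=X$ with probability $1/2$ and $Y=e$ otherwise, independently of $X$. Then $I(X;Y)=H(X|Y)=1/2$. We claim that

$$\phi_2(1/2,1/2)<1/2.\tag{5}$$

Otherwise, by (2), some chain with $c_1,c_2\le1/2$ has $I(X;Y|U^2)=0$. Fix a value $u_1$ given which $X$ is not constant. The three values of $Y$ then induce three different laws of $X$, and further conditioning on $U_2$ does not change these laws. Conditional independence therefore forces $U_2$ to determine $Y$, so

$$I(U_2;Y|U_1=u_1)=1+\tfrac12H(X|U_1=u_1)\ge\tfrac32H(X|U_1=u_1).$$

The resulting inequality is trivial for the other values of $u_1$. Averaging gives $c_2\ge\frac32(1-c_1)\ge\frac34$, a contradiction.

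## III. THE OPTIMAL EXPONENT UNDER PER-ROUND CONSTRAINTS

For a chain and $k\in[0:q]$, let

$$\Gamma_k(\mathbf R)=\sum_{l\le k}g_l+\sum_{l>k}(R_l-b_l).$$

Our main result is the following.

*Theorem 2:* For every $q\ge1$, all $R_1,\dots,R_q>0$, and every $\epsilon\in(0,1)$,

$$\theta_q(\mathbf R,\epsilon)=\max\ \min_{0\le k\le q}\Gamma_k(\mathbf R),\tag{6}$$

where the maximum is over chains with $|\mathcal U_l|\le|\mathcal A_l|+2q$ such that

$$I(U_l;A_l|B_l,U^{l-1})\le R_l,\qquad l\in[1:q].$$

*Remark 1:* If $c_l\le R_l$ for all $l$, the minimum is attained at $k=q$. Hence $\theta_q\ge\phi_q$.

*Remark 2:* Shared or private randomness does not increase the exponent. By Markov's inequality, some realization of the randomness has type I error probability at most $(1+\epsilon)/2$ and increases the type II error probability by at most a constant factor.

*Example 2 (The exponent exceeds (4)):* In Example 1, take $U_1=X$ and $U_2$ constant. At $\mathbf R=(1/2,1/2)$ we have $(\Gamma_0,\Gamma_1,\Gamma_2)=(1/2,1,1/2)$. Since $\Gamma_q\le I(X;Y)$ always,

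$$\theta_2((1/2,1/2),\epsilon)=1/2>\phi_2(1/2,1/2).$$

Informally, node 1 sends about $n/2$ parities of $X^n$, node 2 solves for the erased bits, and node 2 returns about $n/2$ further parities of its solution for node 1 to check.

Thus [7, Theorem 2] does not hold as stated. Its converse sets $U_1=(M_1,X^{i-1},Y^{i-1})$ and $U_2=M_2$, and requires $U_2\to(U_1,Y_i)\to X_i$. This can fail: given $M_1$, the symbols $Y_{i+1}^n$ on which $M_2$ depends may carry information about $X_i$.

*Example 3 (The intermediate terms are needed):* Exchange the sources in Example 1, so that $Y$ is the bit and $X$ is its erased version. Keep $\mathbf R=(1/2,1/2)$. The chain with $U_1$ constant and $U_2=Y$ is feasible and has $\Gamma_0=\Gamma_2=1/2$. Nevertheless, $\theta_2<1/2$.

To see this, suppose that a chain has all three terms at least $1/2$. From $\Gamma_2$ we get $I(X;Y|U^2)=0$. Each $p(x,y|u^2)$ therefore has a product support, which for this source has at most two points. From $\Gamma_0$ we get $b_1+b_2\le1/2$, so (1) gives $H(X,Y|U^2)\ge1$. Hence each $p(x,y|u^2)$ is uniform on two points.

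The only two-point product set in the support that contains $(y,y)$ is $\{y,e\}\times\{y\}$. It follows that $p(u_1|X=y)$ is either $0$ or $p(u_1|X=e)$. Both pmfs sum to one over $u_1$, so they coincide, and $U_1$ is independent of $X$. Then $b_1=g_1=0$, $c_2=1$, and $b_2=1/2$. This gives $\Gamma_1=0$, a contradiction.

The binning region in [7, Proposition 1], with the corresponding reading of its subscripts, keeps only $\Gamma_0$ and $\Gamma_q$. It therefore contains points that are not achievable.

### A. Proof of Achievability

Fix a feasible chain. Scaling by $\lambda<1$ makes $b_l<R_l$ and leaves each $\Gamma_k$ at least $\lambda$ times its former value. We may thus assume that $s_l:=R_l-b_l-3\delta>0$ for all $l$, where $\delta>0$ is arbitrarily small.

*Codebooks.* For each $l$ and each index tuple $i^{l-1}$, draw $\lceil2^{n(c_l+\delta)}\rceil$ codewords $u_l^n(i^l)$ independently. Each is drawn symbol by symbol from $p(u_l|u^{l-1})$, given the codewords of $i^{l-1}$. Place each codeword at random in one of $\lceil2^{n(b_l+2\delta)}\rceil$ bins. Independently for each $l$, draw a uniformly random function $f_l$ from tuples $i^l$ to $[1:\lceil2^{ns_l}\rceil]$.

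*Communication.* Each node keeps its own index tuple. In round $l$, the sender extends its tuple by an index that makes its $l$ codewords jointly typical with $A_l^n$. It transmits the bin number and the value of $f_l$ at its tuple.

The receiver extends its own tuple by the unique index in that bin that makes its $l$ codewords jointly typical with $B_l^n$. Either node uses index 1 if its search fails. The receiver raises a flag if $f_l$ at its tuple differs from the received value. Flags do not affect later searches.

*Decision.* Each node also raises a flag if its sequence is not jointly typical with its $q$ codewords. The last sender appends one bit that tells whether it has raised any flag. The tester accepts $H_0$ if and only if neither node has done so. The rate constraints hold for large $n$, since $|\mathcal M_l|\le8\cdot2^{n(R_l-\delta)}$.

*Type I error.* Apart from the checks, this is the interactive Wyner–Ziv code of [11] and [18, Section 20.3]. Take typicality parameters that increase from step to step and are sufficiently small relative to $\delta$. Suppose that before round $l$ the tuples agree and their codewords are jointly typical with $(X^n,Y^n)$. Then each of the following holds with probability tending to one:

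- The sender finds a codeword, by the covering lemma.
- That codeword is jointly typical with both sources and the earlier codewords, by the Markov lemma.
- No other codeword in its bin passes the receiver's search, by the packing lemma, because $(c_l+\delta)-(b_l+2\delta)<g_l$.

By induction, with probability tending to one no flag is raised.

*Type II error.* Let $K$ be the length of the longest common prefix of the two final tuples. If $K=k$ and the test accepts, then the codewords of some tuple $i^k$ are jointly typical with $X^n$ and also with $Y^n$. Under $H_1$ these sequences are independent. By the union bound, the joint typicality lemma, (1), and (2), such a tuple exists with probability at most

$$2^{-n(I(U^k;X)+I(U^k;Y)-2\delta)}\prod_{l\le k}\lceil2^{n(c_l+\delta)}\rceil\le2^q\,2^{-n(\sum_{l\le k}g_l-(q+2)\delta)}.$$

The tuples do not depend on $f_1,\dots,f_q$, and for every $l>K$ their prefixes of length $l$ differ. Given the sources, codebooks, and bins, the hash checks in those rounds therefore all pass with probability at most $2^{-n\sum_{l>K}s_l}$. Summing over $k$, the mean type II error probability is at most

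$$(q+1)2^q\,2^{-n(\min_k\Gamma_k(\mathbf R)-(4q+2)\delta)}.$$

By Markov's inequality, some deterministic code has both error probabilities at most three times their means. Letting $\delta\to0$ completes the proof. ∎

### B. Proof of the Converse

Consider a test with type I error probability at most $\epsilon$ and type II error probability $\beta$. Let $P$ be the law of $(X^n,Y^n,M^q)$ under $H_0$, and let $\tilde P$ be this law conditioned on acceptance. Then

$$D(\tilde P\|P)\le d:=\log\frac1{1-\epsilon}.$$

A tilde marks quantities computed under $\tilde P$.

*Lemma 2:* There is a sequence $\delta_n\to0$, depending only on $p(x,y)$ and $\epsilon$, with the following property. For every such test, with any number $q$ of rounds, there is a chain $U^q$ such that for all $k\in[0:q]$,

$$\Big|\tfrac1n\tilde H(X^n|Y^n,M^k)-H(X|Y,U^k)\Big|\le\delta_n,\qquad\Big|\tfrac1n\tilde H(Y^n|X^n,M^k)-H(Y|X,U^k)\Big|\le\delta_n,\tag{7}$$

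$$\tfrac1n\tilde I(X^n;Y^n|M^k)\ge I(X;Y|U^k)-\delta_n,\qquad\tfrac1n\tilde I(X^n;Y^n)\le I(X;Y)+\delta_n.\tag{8}$$

*Proof:* We may assume $n\ge4$. Write $\mathsf D(F|G)=D(\tilde P_{F|G}\|P_{F|G}|\tilde P_G)$. By the chain rule, such terms sum to at most $d$ when the variables are revealed successively. We use two further facts.

(a) Under $P$, for every $k$ and $S\subseteq[1:n]$, the vectors $X_{S^c}$ and $Y_S$ are independent given $(X_S,Y_{S^c},M^k)$. Indeed, they are independent given $(X_S,Y_{S^c})$, and the event $\{M^k=m^k\}$ is a product set in $\mathcal X^n\times\mathcal Y^n$.

(b) If $F$ and $G$ are independent given $Z$ under $P$, then $\tilde I(F;G|Z)=\mathsf D(F|G,Z)-\mathsf D(F|Z)\le\mathsf D(F|G,Z)$.

*Step 1: Choice of coordinates.* For odd $l$, the index $M_l$ is a function of $(X^n,M^{l-1})$. Facts (a) and (b) then give, for every $S$,

$$\sum_{l\text{ odd}}\tilde I(M_l;Y_S|X_S,Y_{S^c},M^{l-1})\le\sum_{l\text{ odd}}\mathsf D(M_l|X_S,Y^n,M^{l-1})\le d.\tag{9}$$

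Given an ordering of the coordinates and $t\in[0:n-1]$, put $N=n-t$. For $i\in[1:N]$, define

$$V=(X_{N+1}^n,Y_{N+1}^n),\qquad W_i=(X^{i-1},Y_{i+1}^N,V),$$

$$\Delta_l(i,t)=\tilde I(M_l;B_{l,i}|A_{l,i},W_i,M^{l-1}).$$

Let $\bar\Delta_l(i,t)$ be the average over all $n!$ orderings. For odd $l$, it equals the average of

$$\tilde I(M_l;Y_j|X_S,Y_{S^c},Y_J,M^{l-1})$$

over $|S|=i+t$, $J\subset S$ with $|J|=t$, and $j\in S\setminus J$.

Expand the left side of (9) by the chain rule along a random ordering of $S$, and average over $|S|=s$. This gives

$$\sum_{l\text{ odd}}\ \sum_{t=0}^{s-1}\bar\Delta_l(s-t,t)\le d.$$

Summing over $s\in[1:n]$ covers all pairs $(i,t)$. The even rounds are treated in the same way, with $X$ and $Y$ exchanged and $[1:N]$ reversed. Hence $\sum_{l,i,t}\bar\Delta_l(i,t)\le2nd$. We may therefore fix an ordering and a value $t\le\sqrt n$ such that

$$\sum_{l=1}^q\sum_{i=1}^N\Delta_l(i,t)\le2d\sqrt n.\tag{10}$$

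*Step 2: Construction of the chain.* Let $T$ be uniform on $[1:N]$ and independent of everything else, and let $W=(T,W_T)$. Denote by $Q(x,y,w,m^q)$ the law of $(X_T,Y_T,W,M^q)$ under $\tilde P$. Set

$$Q^*(x,y,w,m^q)=p(x,y)\,Q(w|x)\prod_{l=1}^qQ(m_l|a_l,w,m^{l-1}),$$

choosing undefined conditional pmfs arbitrarily. Under $Q^*$, the variables $U_1=(W,M_1)$ and $U_l=M_l$ for $l\ge2$ form a chain. Moreover,

$$D(Q\|Q^*)=D(Q_{XY}\|p)+I_Q(W;Y|X)+\frac1N\sum_{l,i}\Delta_l(i,t).$$

The first term is at most $d/N$, by convexity and because the source is i.i.d. under $P$. Convexity also gives

$$I_Q(W;Y|X)\le D(Q_{Y|X,W}\|p_{Y|X}|Q_{X,W})\le\frac1N\sum_i\mathsf D(Y_i|X^N,Y_{i+1}^N,V)\le\frac dN.$$

Together with (10), this yields $D(Q\|Q^*)\le2d(1+\sqrt n)/N\to0$. By Pinsker's inequality, the total variation distance vanishes as well.

A conditional entropy $H(F|G)$ is uniformly continuous in total variation, with a modulus that depends only on the alphabet of $F$ [19]. Thus $H(X|U^k)$, $H(X|Y,U^k)$, and $H(Y|X,U^k)$ differ under $Q$ and $Q^*$ by $o(1)$, uniformly in $k$, $q$, and the test. It suffices to compare the $n$-letter quantities with those under $Q$.

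*Step 3: Comparison of entropies.* For $k\ge1$, the chain rule gives

$$\tilde H(X^N|Y^N,V,M^k)=NH_Q(X|Y,U^k)-\sum_i\tilde I(X_i;Y^{i-1}|Y_i,W_i,M^k).\tag{11}$$

By (a) with $S=[1:i-1]$ and by (b), the last sum is at most

$$\sum_i\mathsf D(X_i|X^{i-1},Y^N,V,M^k)\le d.$$

The left side of (11) differs from $\tilde H(X^n|Y^n,M^k)$ by at most $t\log|\mathcal X|$. This proves the first bound in (7), and the second is symmetric.

Since conditioning reduces entropy, $\tilde H(X^N|V,M^k)\ge NH_Q(X|U^k)$. Subtracting (11), we obtain

$$\tilde I(X^n;Y^n|M^k)\ge\tilde I(X^N;Y^N|V,M^k)\ge NI_Q(X;Y|U^k).$$

It remains to treat $k=0$ and the second bound in (8). Let $L=-\sum_{i=1}^n\log p(X_i,Y_i)$. Then $\tilde H(X^n,Y^n)=\tilde{\mathsf E}L-D(\tilde P\|P)$, and

$$|\tilde{\mathsf E}L-nH(X,Y)|\le\frac{\sqrt{\mathrm{Var}_P(L)}}{1-\epsilon}=O(\sqrt n).$$

The same argument applies to $\tilde H(X^n)$ and $\tilde H(Y^n)$, which gives the remaining bounds. ∎

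We now bound $\beta$. The accepted pairs $(x^n,y^n)$ with a given transcript $m=m^q$ form a product set $\mathcal S_m\times\mathcal T_m$. Hence $\beta=\sum_mP_{X^n}(\mathcal S_m)P_{Y^n}(\mathcal T_m)$, and Jensen's inequality gives

$$-\log\beta\le\sum_m\tilde P(m)\log\frac{\tilde P(m)}{P_{X^n}(\mathcal S_m)P_{Y^n}(\mathcal T_m)}.$$

The law $\tilde P_{X^n|m}$ is supported on $\mathcal S_m$, so $-\log P_{X^n}(\mathcal S_m)\le D(\tilde P_{X^n|m}\|P_{X^n})$. The average of this divergence is at most $\tilde I(M^q;X^n)+d$. The same holds for $Y^n$, and therefore

$$-\log\beta\le\tilde I(M^q;X^n)+\tilde I(M^q;Y^n)-\tilde H(M^q)+2d.\tag{12}$$

Because each $M_l$ is a function of $(A_l^n,M^{l-1})$, the indices form a chain for the source $(X^n,Y^n)\sim\tilde P$. Let $n\tilde b_l$ and $n\tilde g_l$ be its parameters. With $r_l=\frac1n\log|\mathcal M_l|$, we have $\tilde b_l+\tilde g_l\le r_l$. Hence (2) and (12) imply, for every $k$,

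$$-\frac1n\log\beta-\frac{2d}n\le\sum_{l=1}^q\tilde g_l\le\sum_{l\le k}\tilde g_l+\sum_{l>k}(r_l-\tilde b_l).$$

Take the chain of Lemma 2. By (2) and (8), $\sum_{l\le k}\tilde g_l\le\sum_{l\le k}g_l+2\delta_n$. By (3) and (7), the sums of $b_l$ and of $\tilde b_l$ over any interval of rounds differ by at most $4\delta_n$. Consequently,

$$b_l\le r_l+4\delta_n\ \text{ for all }l,\qquad-\frac1n\log\beta\le\min_k\Gamma_k(r_1,\dots,r_q)+6\delta_n+\frac{2d}n.\tag{13}$$

Finally, fix $q$ and use $r_l\le R_l$. Take a subsequence of optimal tests that attains the upper limit of $-\frac1n\log\beta_n^*$. By Lemma 1, the vectors $(b_l,g_l)_{l\le q}$ converge along a further subsequence to the vector of a chain. By (13), this chain is feasible in (6), and its value is at least that upper limit. ∎

## IV. AN UNRESTRICTED NUMBER OF ROUNDS

Suppose now that the number of rounds may depend on $n$ arbitrarily, and that only the traffic in each direction is limited:

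$$\sum_{l\text{ odd}}\log|\mathcal M_l|\le nR_{12},\qquad\sum_{l\text{ even}}\log|\mathcal M_l|\le nR_{21}.$$

Let $\theta_\infty(R_{12},R_{21},\epsilon)$ be the optimal exponent. The hash checks can now be postponed to the end, and the intermediate terms of (6) disappear.

*Theorem 3:* For $R_{12},R_{21}>0$ and $\epsilon\in(0,1)$,

$$\theta_\infty=\sup\,\min\big\{I(X;Y)-I(X;Y|U^q),\ \ R_{12}+R_{21}-I(X;U^q|Y)-I(Y;U^q|X)\big\},$$

where the supremum is over all finite $q$ and all chains with $I(X;U^q|Y)\le R_{12}$ and $I(Y;U^q|X)\le R_{21}$.

*Remark 3:* The constraints are those of interactive source coding [11], and the first term is the key rate generated by the chain [10]. The second term is the rate left for comparing the two keys.

*Proof:* For any chain, $I(X;U^q|Y)=\sum_{l\text{ odd}}b_l$ and $I(Y;U^q|X)=\sum_{l\text{ even}}b_l$. Scaling by $\lambda$ leaves each term of the minimum at least $\lambda$ times its former value.

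For achievability, we may thus assume that both constraints are strict. Append two constant auxiliaries. Set $R_l=b_l+\delta$ for $l\le q$, with $\delta>0$ small, and assign the remaining rate in each direction to rounds $q+1$ and $q+2$. For $k\le q$ we have $\Gamma_k\ge R_{12}+R_{21}-\sum_lb_l-q\delta$. For $k>q$ we have $\Gamma_k\ge\sum_lg_l$. Apply Theorem 2 and let $\delta\to0$.

For the converse, recall that $\delta_n$ does not depend on $q$. The terms $k=q$ and $k=0$ in (13) give the required minimum up to $o(1)$. Given $Y^n$, the odd indices determine the transcript. Hence (7) yields

$$I(X;U^q|Y)\le\tfrac1n\tilde I(X^n;M^q|Y^n)+2\delta_n\le R_{12}+2\delta_n,$$

and likewise in the other direction. Scaling by a factor that tends to one makes the chain feasible at a cost of $o(1)$. ∎

## V. RELATIONSHIP TO THE XIANG–KIM FORMULA

To locate the rates at which (4) is exact, define

$$\psi_q(\mathbf R)=\max\Big\{\sum_{l=1}^qg_l:\ \sum_{l>k}c_l\le\sum_{l>k}R_l\text{ for all }k\in[0:q-1]\Big\}.\tag{14}$$

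This is the largest value of $\phi_q$ obtainable from $\mathbf R$ by moving rate to earlier rounds.

*Theorem 4:* For positive rates and every $\epsilon\in(0,1)$,

$$\phi_q(\mathbf R)\le\theta_q(\mathbf R,\epsilon)\le\psi_q(\mathbf R).$$

Suppose in addition that either (i) $X$ and $Y$ are binary, or (ii) $q=2$ and the matrix $[p(x,y)]$ has rank $|\mathcal X|$. Then $\theta_q(\mathbf R,\epsilon)=\phi_q(\mathbf R)$ if and only if $\phi_q(\mathbf R)=\psi_q(\mathbf R)$.

*Remark 4:* Since $\phi_1=\psi_1$, we recover Theorem 1. Also, $\phi_q$ and $\theta_q$ have the same supremum over the positive splits of a total rate $R$, namely $\max\{\sum_lg_l:\sum_lc_l\le R\}$. The total-rate consequence of [7, Theorem 2] is therefore correct.

*Example 4:* Let $X$ and $Y$ be dependent and binary, with $H(X)<H(Y)$. One such pair is the Z source of [7, Example 1] with its components exchanged. Put $R=H(X)$. The choice $U_1=X$ gives $\psi_2(R_1,R-R_1)=I(X;Y)$.

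If $c_1=0$, then $I(X;Y|U^2)=0$ forces $U^2$ to determine $Y$, so that $c_2=H(Y)>R$. By compactness, $\phi_2(R_1,R-R_1)<I(X;Y)$ for all small $R_1>0$. For every such source, (4) is thus strictly below the optimal exponent at these rates.

*Proof of Theorem 4:* The lower bound is Remark 1.

For the upper bound, take an optimal chain in (6). Time sharing among its truncations multiplies $(b_l,g_l)$ by $\lambda_l$, for any $1\ge\lambda_1\ge\dots\ge\lambda_q\ge0$. Start with all $\lambda_l=1$ and consider $k=q-1,\dots,0$ in turn. Whenever $\sum_{l>k}\lambda_lc_l>\sum_{l>k}R_l$, multiply all $\lambda_l$ with $l>k$ by the common factor that gives equality. The resulting chain is feasible in (14).

If no multiplication occurs, its value in (14) is $\Gamma_q$. Otherwise, let $k$ be the smallest index at which one occurs. The value is then

$$\sum_{l\le k}g_l+\sum_{l>k}(R_l-\lambda_lb_l)\ge\Gamma_k.$$

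In both cases it is at least $\theta_q$. This proves the upper bound and the "if" part.

For the "only if" part, we may assume that $X$ and $Y$ are dependent, since otherwise all three quantities vanish. We first show that (4) has a maximizer with $b_l<R_l$ for all $l<q$. Since $b_l+g_l\le R_l$ and $R_l>0$, it suffices that $g_l=0$ imply $c_l=0$.

Under (ii), $g_1=0$ means that $\sum_xp(x,y)[p(u_1|x)-p(u_1)]=0$ for all $y$ and $u_1$. The rank condition then gives $c_1=0$.

Under (i), make all auxiliaries constant after any prefix given which $X$ or $Y$ is constant. This changes no $g_l$ and increases no $c_l$. Given any other prefix, the law of $(X,Y)$ is obtained from $p(x,y)$ by positive row and column scalings, so it is nonsingular. The argument for (ii) then applies to each such prefix.

Now suppose that $\psi_q>\phi_q$. Time share between this maximizer and a maximizer of (14), giving the latter a small positive weight. The resulting chain has $\sum_lg_l>\phi_q$ and $b_l<R_l$ for $l<q$. It also satisfies the constraints in (14), which imply $b_q\le R_q$ and $\Gamma_k\ge\sum_lg_l$ for every $k$. Theorem 2 gives $\theta_q>\phi_q$. ∎
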